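\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\KK}{\mathcal{K}^{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[A corrected stability estimate for periodic nonuniform sampling]{A short proof of a corrected $L^{2}$-stability estimate for periodic nonuniform sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit Frederick's theorem on recovering a function whose spectrum is a grid of $(2M+1)^d$ unit cubes with spacing $N$ from periodic nonuniform samples of period $\Delta\le1$. Under the original hypotheses, we obtain unique reconstruction and explicit $L^2$-stability bounds from Parseval's identity and repeated differencing, with no matrix estimates. The originally stated lower constant is false in general, and we give counterexamples. We prove that constant when $(N-1)\Delta\ge1$, and a corrected one in all remaining cases. Every other assertion of the theorem is proved as stated.
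\end{abstract}

\maketitle

\section{Introduction}

Signals with several scales often occupy a few narrow frequency bands that lie far apart. Measuring such a signal at the rate set by its highest frequency is wasteful. Fewer measurements suffice, but they are useful only if errors in the data are not amplified too much by the reconstruction.

In mathematical terms, one looks for a discrete set $X$ such that $\sum_{y\in X}|f(y)|^2$ is comparable to $\|f\|_{L^2}^2$ for all $f$ with a prescribed spectrum. A lattice does this for a single band \cite{Shannon}, and in general the density of $X$ must be at least the measure of the spectrum \cite{Landau}. The use of several shifted lattices for several bands goes back to Kohlenberg \cite{Kohlenberg}; see also \cite{Faridani,LS,Marzo}. Periodizing the Fourier transform turns the problem into a family of finite linear systems, whose extreme singular values give the best stability constants \cite{BCHLMM}.

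Building on the one-dimensional work \cite{EF}, Frederick \cite{F} stated explicit constants for a spectrum that is a grid of cubes. The argument splits $f$ into bands, applies a Shannon sampling operator and Poisson summation to each band, and solves Vandermonde systems one coordinate at a time. Norms are followed through this iteration and then estimated by an inequality of Gautschi. Frederick and Okoudjou \cite{FO} extended the iteration to multi-tiles by means of a block matrix factorization.

Here we derive the lower bound, in all dimensions at once, from the single pointwise inequality \eqref{eq:pointwise}. Unwanted frequencies are removed by taking half-differences, and a half-difference cannot increase a maximum. There are no matrices, no conversions between operator norms and no induction on the dimension. Only Fourier inversion and the identities of Parseval and Plancherel are assumed. One assertion of \cite{F} cannot be proved in its stated generality, because the lower constant given there is too large for some admissible parameters. We show this and supply a replacement.

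The ingredients are classical. The periodization in Lemma \ref{lem:alias} is common to the papers on shifted lattices cited above. Removing an exponential by a difference operator is Prony's idea; see \cite{PT}. Our product of differences is a Lagrange polynomial left in factored form, and Lagrange polynomials also underlie Gautschi's inequality \cite{Gautschi}. Related interpolation arguments for Fourier matrices appear in \cite{KN,CLZ}. The contribution of this note is the direct argument and the correction of the constant.

The main result and two lemmas are in \S\ref{sec:main}, the reconstruction is in \S\ref{sec:recon}, and the proof is completed in \S\ref{sec:proof}. The counterexamples, on which the proof does not depend, are in \S\ref{sec:examples}.

\subsection*{Notation}
We write $\|f\|$ for the norm in $L^2(\RR^d)$ and $\hat f(\xi)=\int f(x)e^{-2\pi i\ip{x}{\xi}}dx$. For a bounded measurable set $U$, the space $\BB(U)$ consists of the continuous $f\in L^2(\RR^d)$ for which $\hat f$ vanishes outside $U$. Cubes are parallel to the axes, $e_1,\dots,e_d$ is the standard basis, and empty products equal $1$.

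\section{Main result}\label{sec:main}

Fix integers $d\ge1$ and $M\ge0$ and a real number $N\ge1$, and put $n=2M+1$. The spectrum is
\[
\Omega_{M,N}=I^d,\qquad I=\bigcup_{m=-M}^{M}\left(mN-\tfrac12,\,mN+\tfrac12\right).
\]
It consists of $n^d$ disjoint translates of $\Omega=(-\frac12,\frac12)^d$, which we call bands. The sampling set is\footnote{The index set is written as $0\le|k|\le2M$ in \cite{F}. The set used in the proofs and in the count of samples there is $\{0,\dots,2M\}^d$.}
\[
X=\bigcup_{k\in\KK}X_k,\qquad X_k=\Delta(\ZZ^d+k\delta),\qquad \KK=\{0,\dots,2M\}^d .
\]

\begin{theorem}\label{thm:main}
Let $0<\Delta\le1$ and $0<\delta\le\frac1{nN}$. Every $f\in\BB(\Omega_{M,N})$ can be uniquely reconstructed from its samples on $X$, and
\begin{equation}\label{eq:stab}
A\|f\|^2\le\Delta^d\sum_{y\in X}|f(y)|^2\le B\|f\|^2
\end{equation}
with $A=n^{-d}S^{2d}>0$ and $B=n^{2d}$. Here $S$ is given by any of the following formulas that applies:
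\begin{align*}
\mathrm{(i)}\quad S&=\prod_{m=1}^{2M}\sin(m\pi\delta) &&\text{if }(N-1)\Delta\ge1,\\
\mathrm{(ii)}\quad S&=\prod_{m=1}^{M}\sin^2(m\pi\delta) &&\text{if }N=1\text{ or }N\ge2,\\
\mathrm{(iii)}\quad S&=\prod_{m=1}^{M}\sin(m\pi\delta)\sin((m+N-2)\pi\delta) &&\text{if }1<N<2.
\end{align*}
Any constants for which \eqref{eq:stab} holds on $\BB(\Omega_{M,N})$ satisfy $A\le n^d\le B$. If $N=1$ and $\delta=1/n$, then \eqref{eq:stab} holds with $A=B=n^d$.
\end{theorem}

The main theorem of \cite{F} assumes in addition that $\Delta\ge1/N$. Its conclusions are contained in Theorem \ref{thm:main}, with one exception: it asserts the constant of case (i),
\[
A_0=n^{-d}\Big(\prod_{m=1}^{2M}\sin(m\pi\delta)\Big)^{2d},
\]
also when $(N-1)\Delta<1$. That assertion is false. Take $d=N=\Delta=1$, $M=2$, a nonzero $g\in\BB(\Omega)$, and
\[
f(x)=g(x)\prod_{k\in\{0,1,3,4\}}\sin(\pi(x-k\delta)).
\]
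Then $f\in\BB(\Omega_{2,1})$ vanishes on $X\setminus X_2$, and $\sum_{y\in X}|f(y)|^2=\sin^4(\pi\delta)\sin^4(2\pi\delta)\|g\|^2$. As $\delta\to0$, we have $\|f\|^2\to\frac{70}{256}\|g\|^2$. The quotient is therefore asymptotic to $\frac{2048}{35}(\pi\delta)^8$, which is about half of $A_0\sim\frac{576}{5}(\pi\delta)^8$. The discrepancy arises in \cite[\S2.2]{F}, where a product over the nodes with indices $\pm1,\dots,\pm M$ is replaced by a product over $1,\dots,2M$.

The next statement shows that both corrections (ii) and (iii) are needed. All parameters in it satisfy the hypotheses of \cite{F}.

\begin{proposition}\label{prop:sharp}
In the setting of Theorem \ref{thm:main}, let $M\ge1$, and let $A_*$ be the largest constant $A$ for which the left inequality in \eqref{eq:stab} holds on $\BB(\Omega_{M,N})$.
\begin{enumerate}
\item[(a)] Suppose that $0\le N-1/\Delta<1/(2M)$, for instance $\Delta=1/N$. For all sufficiently small $\delta$,
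\[
A_*\le2^d\prod_{m=1}^M\sin^{4d}(m\pi\delta),\qquad\text{and}\qquad A_*<A_0\ \text{ if }M\ge2 .
\]
\item[(b)] Suppose that $\Delta=1$, $1<N<1+1/M$ and $\delta=1/(nN)$. Then $A_*\le(\pi^2n^3(N-1)^2)^d$. In particular, $A_*<A_0$ when $N$ is close enough to $1$.
\end{enumerate}
\end{proposition}

Thus the constant in case (ii) cannot be improved, over its whole range, by more than a factor $(2n)^d$. In the setting of (b), the constant in case (iii) has the correct order $(N-1)^{2d}$ as $N\to1$. We do not classify all the individual parameter choices with $(N-1)\Delta<1$ for which $A_0$ happens to remain valid.

From now on the hypotheses of Theorem \ref{thm:main} are in force, and $\omega=e^{2\pi i\delta}$.

\subsection{Aliasing formula}
For $f\in\BB(\Omega_{M,N})$ and $k\in\KK$, set
\begin{equation}\label{eq:F}
F_k(\xi)=\sum_{l\in\ZZ^d}\hat f(\xi+l/\Delta)\,\omega^{\ip{l}{k}} .
\end{equation}
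Since $1/\Delta\ge1$, each band contributes at most one nonzero term.

\begin{lemma}\label{lem:alias}
Let $Q$ be any cube of side $1/\Delta$. Then $F_k(\xi)=\Delta^d\sum_{y\in X_k}f(y)e^{-2\pi i\ip{y}{\xi}}$ in $L^2(Q)$, and
\begin{equation}\label{eq:energy}
\int_Q\sum_{k\in\KK}|F_k(\xi)|^2\,d\xi=\Delta^d\sum_{y\in X}|f(y)|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The sum \eqref{eq:F} is finite on $Q$, so $F_k\in L^2(Q)$. For $y\in X_k$ we have $\omega^{\ip{l}{k}}=e^{2\pi i\ip{y}{l/\Delta}}$. The cubes $Q+l/\Delta$ tile $\RR^d$, and hence
\[
\int_QF_k(\xi)e^{2\pi i\ip{y}{\xi}}d\xi=\int_{\RR^d}\hat f(\xi)e^{2\pi i\ip{y}{\xi}}d\xi=f(y).
\]
The functions $\Delta^{d/2}e^{-2\pi i\ip{y}{\xi}}$, $y\in X_k$, form an orthonormal basis of $L^2(Q)$, which gives the expansion. To obtain \eqref{eq:energy}, sum Parseval's identity over $k$. The sets $X_k$ are disjoint because $2M\delta<1$.
\end{proof}

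\subsection{Spacing estimate for $d=1$}
The aliases of a frequency $t\in I$ are indexed by
\[
L(t)=\{p\in\ZZ\mid t+p/\Delta\in I\}.
\]
This set contains $0$ and at most $2M$ other integers.

\begin{lemma}\label{lem:spacing}
For every $t\in I$, we have $\prod_{p\in L(t)\setminus\{0\}}|\sin(p\pi\delta)|\ge S>0$.
\end{lemma}

\begin{proof}
Let $(a,b)$ be $(2,1)$, $(1,1)$ or $(1,N-1)$ in cases (i), (ii) or (iii), respectively. Then $0<b\le a\le N$ and
\[
S=\prod_{j=1}^{2M}\sin(s_j\pi\delta),\qquad (s_1,s_2,\dots)=(b,\ a,\ a+b,\ 2a,\ 2a+b,\ 3a,\dots).
\]
The sequence $(s_j)$ is nondecreasing. Every factor of $S$ lies in $(0,1]$, since $Ma<1/(2\delta)$.

Distinct elements of $L(t)$ come from distinct intervals of $I$. They therefore differ by more than $(N-1)\Delta$ and, being integers, by at least $a$. The diameter $D$ of $L(t)$ is less than $2MN+1$, so $1/\delta-D>N-1$. If $N=1$, then $D\le2M$ and $1/\delta-D\ge1$. Thus, when $L(t)$ is placed on the circle $\RR/\delta^{-1}\ZZ$, all gaps between neighbors are at least $a$, except possibly the closing gap $1/\delta-D$, which is at least $b$.

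Walk from $0$ to the antipode in each of the two directions. At most one of the walks traverses the whole closing gap. So one walk meets points of $L(t)$ at distances at least $a,2a,3a,\dots$, and the other at distances at least $b,a+b,2a+b,\dots$. Merging the two lists shows that the $j$th nearest point to $0$ is at distance at least $s_j$. A point $p$ at distance $s\le1/(2\delta)$ contributes the factor $|\sin(p\pi\delta)|=\sin(s\pi\delta)$, which increases with $s$. There are at most $2M$ such points, so the product is at least $S$.
\end{proof}

\section{Reconstruction algorithm}\label{sec:recon}

As a function of $k$, the sum \eqref{eq:F} is a combination of exponentials with constant term $\hat f(\xi)$. We remove the other terms by differencing.

\begin{theorem}\label{thm:recon}
Under the hypotheses of Theorem \ref{thm:main}, let $f\in\BB(\Omega_{M,N})$. For almost every $\xi\in\Omega_{M,N}$, the following steps recover $\hat f(\xi)$ from the samples on $X$.
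\begin{description}
\item[Step 1] Form the array $u(k)=F_k(\xi)$, $k\in\KK$, using the series in Lemma \ref{lem:alias}.
\item[Step 2] For each pair $(\nu,p)$ with $1\le\nu\le d$ and $p\in L(\xi_\nu)\setminus\{0\}$, in any order, replace $u$ by the array
\[
k\mapsto\tfrac12\big(u(k+e_\nu)-\omega^pu(k)\big),
\]
which is one entry shorter in direction $\nu$.
\item[Step 3] Divide the resulting entry $u(0)$ by $\prod_{(\nu,p)}\frac12(1-\omega^p)$.
\end{description}
Moreover,
\begin{equation}\label{eq:pointwise}
S^d\,|\hat f(\xi)|\le\max_{k\in\KK}|F_k(\xi)| .
\end{equation}
\end{theorem}

\begin{proof}
There are at most $2M$ replacements in each direction, so the entry at $k=0$ survives. No replacement increases the largest modulus of an entry. Hence $|u(0)|\le\max_k|F_k(\xi)|$ after Step 2.

The replacement $(\nu,p)$ multiplies the term with index $l$ in \eqref{eq:F} by $\frac12(\omega^{l_\nu}-\omega^p)$. A nonzero term with $l\ne0$ has $l_\nu\in L(\xi_\nu)\setminus\{0\}$ for some $\nu$, so the replacement $(\nu,l_\nu)$ removes it. What remains is
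\[
u(0)=\hat f(\xi)\prod_{(\nu,p)}\tfrac12(1-\omega^p).
\]
Since $\frac12|1-\omega^p|=|\sin(p\pi\delta)|$, the product has modulus at least $S^d>0$ by Lemma \ref{lem:spacing}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}
Theorem \ref{thm:recon} recovers $\hat f$, and hence $f$. Each band $W$ lies in some cube $Q$ of side $1/\Delta$, so \eqref{eq:pointwise} and \eqref{eq:energy} give
\[
S^{2d}\int_W|\hat f|^2\le\int_Q\sum_{k\in\KK}|F_k|^2=\Delta^d\sum_{y\in X}|f(y)|^2 .
\]
Summing over the $n^d$ bands proves the lower bound.

The sum \eqref{eq:F} has at most $n^d$ nonzero terms, and there are $n^d$ values of $k$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:upper}
\sum_{k\in\KK}|F_k(\xi)|^2\le n^{2d}\sum_{l\in\ZZ^d}|\hat f(\xi+l/\Delta)|^2 .
\end{equation}
Integrating over $Q$ proves the upper bound.

Finally, \eqref{eq:upper} becomes an equality with $n^d$ in place of $n^{2d}$ in two situations. The first is $f\in\BB(\Omega)$, where \eqref{eq:F} has at most one nonzero term. Integration then shows that any valid constants satisfy $A\le n^d\le B$. The second is $N=1$ and $\delta=1/n$. Here the indices $l$ of the nonzero terms differ by less than $n$ in each coordinate, so the corresponding characters $k\mapsto e^{2\pi i\ip{l}{k}/n}$ are orthogonal on $\KK$. Integration gives \eqref{eq:stab} with $A=B=n^d$.
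\end{proof}

\section{Proof of Proposition \ref{prop:sharp}}\label{sec:examples}

Part (a) uses alternating binomial coefficients, a familiar test vector in the theory of super-resolution; compare \cite{Donoho}.

\begin{proof}
Let $t\in I$, and let $c_p$, $p\in L(t)$, be complex numbers that are not all zero. Let $\hat g$ equal $c_p$ on the interval of length $\varepsilon$ centered at $t+p/\Delta$, and zero elsewhere. For small $\varepsilon$, the function $f(x)=g(x_1)\cdots g(x_d)$ belongs to $\BB(\Omega_{M,N})$. Applying \eqref{eq:energy} to $g$ in dimension one gives
\begin{equation}\label{eq:test}
A_*\le R^d,\qquad R=\frac{\sum_{k=0}^{2M}\big|\sum_pc_p\omega^{pk}\big|^2}{\sum_p|c_p|^2}.
\end{equation}

(a) The hypothesis gives $L(0)=\{-M,\dots,M\}$. Take $t=0$ and $r=2M$, and define the $c_p$ by
\[
q(z)=\sum_{p=-M}^Mc_pz^{p+M}=\sum_{k=0}^r(-1)^k\binom rk\prod_{\substack{0\le j\le r\\ j\ne k}}\frac{z-\omega^j}{\omega^k-\omega^j}.
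\]
The numerator of $R$ is $\sum_k|q(\omega^k)|^2=\sum_k\binom rk^2=\binom{2r}r$. As $\delta\to0$, since $r$ is even,
\[
\prod_{j\ne k}(\omega^k-\omega^j)\sim(2\pi i\delta)^r(-1)^kk!\,(r-k)!.
\]
Hence $r!\,(2\pi i\delta)^rq(z)\to\binom{2r}r(z-1)^r$ coefficientwise, and
\[
R\sim4^r\binom{2r}r^{-2}(r!)^2(\pi\delta)^{2r}.
\]
It follows that $R/A_0^{1/d}\to\rho_r$, where $\rho_r=(r+1)4^r\binom{2r}r^{-2}$. We have $\rho_4=64/245$, and $\rho_{j+1}/\rho_j=(j+1)(j+2)/(2j+1)^2<1$ for $j\ge4$. Thus $A_*<A_0$ for $M\ge2$ and small $\delta$.

Next put $w_m=4^{-m}\binom{2m}m$. The same asymptotic formula gives
\[
\frac{R}{\prod_{m=1}^M\sin^4(m\pi\delta)}\longrightarrow\Big(\frac{w_M}{w_{2M}}\Big)^2 .
\]
The sequence $mw_m^2$ is strictly increasing, because its consecutive ratios are $(2m+1)^2/(4m(m+1))$. The limit is therefore less than $2$, which proves the other inequality in (a).

(b) Both $-n/2$ and $n/2$ lie in $I$, since $M<MN<M+1$. In \eqref{eq:test} take $t=-n/2$, $c_0=1$, $c_n=-1$, and all other $c_p=0$. Then
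\[
R=2\sum_{k=0}^{2M}\sin^2\frac{\pi k}{N}=2\sum_{k=0}^{2M}\sin^2\frac{\pi k(N-1)}{N}\le\pi^2n^3(N-1)^2 .
\]
As $N\to1$ this tends to zero, whereas $\delta\to1/n$ and $A_0$ has a positive limit.
\end{proof}

\end{document}
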